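\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\clip}{\operatorname{clip}}

\begin{document}

\title{Assisting a Regular Bandit Learner\\ Without Knowing the Learning Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the assistive multi-armed bandit, a robot sees the suggestions of a person who is still learning, but never their rewards. Existing guarantees require a model of how the person learns, or choices that track the best arm or the best sample mean. We show that, for Bernoulli rewards and a known horizon $T$, qualitative assumptions suffice. We consider people whose choices depend on each arm's reward record and on the last arm pulled. We call them regular if they treat the arms alike, favor an arm after it succeeds, and give old rewards no more weight than recent ones. Their memory is otherwise arbitrary, and their estimates need not converge. If such a person is not asymptotically indifferent, a robot with no model of them achieves any prescribed regret rate $\omega(\log T)$ on every instance with a unique best arm. The rate $O(\log T)$ is impossible. If the person forms preferences of a known minimum strength even among identical arms, and the means lie in a known interval inside $(0,1)$, the minimax regret is $\tilde\Theta(\sqrt T)$ for two arms and $\tilde\Theta(T^{2/3})$ for any larger fixed number. Knowing the learning rule does not improve these worst-case rates, while dropping any one of the three axioms makes the minimax regret linear.
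\end{abstract}

\section{Introduction}

A robot that learns preferences from behavior needs some account of where that behavior comes from. This is especially hard to supply when the person is still finding out what they like. Chan et al.~\cite{chan} captured the situation with the \emph{assistive multi-armed bandit}: a human suggests arms and observes rewards, while a robot decides which arms are pulled and observes only the suggestions. They proved that a noisily greedy human can be assisted consistently, and that a win-stay-lose-shift human can be assisted optimally. Their experiments also showed that a robot trained for one learning rule can harm a person who follows another. They asked which classes of learners a single robot policy can assist.

Consider a robot that brings someone a different tea each morning. The person asks for the same tea ten days running. If they only remember yesterday's cup, these are ten pieces of evidence. If they remember every cup, the requests may all go back to one lucky morning. The robot does not know which person it is serving, and the answer may change over time.

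Later work retains strong knowledge of the learner. Guo et al.~\cite{guo} estimate rewards from a demonstrator whose algorithm is known. Petriconi et al.~\cite{petriconi} recover the beliefs of demonstrators close to a specified sampling rule. Abdel Sadek et al.~\cite{sadek} assume that the learner has no regret or has converging estimates. Ananthakrishnan et al.~\cite{anantha} design algorithms for both players of an assistance game. Closest to us, Maran et al.~\cite{maran} study bandits in which one observes the exact ranking of the sample means. They show that logarithmic regret is impossible but any superlogarithmic rate is attainable, and they obtain $\tilde O(\sqrt T)$ regret for Gaussian rewards from the fluctuations of random walks. With two arms, their feedback is that of one particular known human, the greedy one.

Our thesis is that the robot needs to know only the \emph{direction} in which experience moves a person. We define \emph{regular} learners by three axioms: neutrality, a form of Thorndike's law of effect~\cite{thorndike}, and the absence of a primacy effect. The axioms say nothing about performance, unlike the axioms for learning rules of B\"orgers et al.~\cite{borgers}. The class contains all five learning policies studied in~\cite{chan}, and many learners who have linear regret on their own.

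Our contributions, all for Bernoulli rewards and a known horizon, are as follows.
\begin{enumerate}
\item One robot policy achieves any prescribed rate $\omega(\log T)$ with every regular human who is not asymptotically indifferent, on every instance with a unique best arm (Theorem~\ref{thm:log}).
\item Suppose the human is regular and \emph{decisive}, meaning that luck gives them preferences among identical arms, and the means are bounded away from $0$ and $1$. Given bounds on these two quantities, one policy finds an $\epsilon$-optimal arm in $\tilde O(\epsilon^{-2})$ pulls for a fixed number of arms. Up to logarithms, this is what it would need if it saw the rewards. Its regret is $\tilde O(T^{2/3})$ (Theorem~\ref{thm:many}).
\item Under the same assumptions, one policy achieves $\tilde O(\sqrt T)$ regret with two arms. It does so with more arms if the human is decisive about every pair (Theorem~\ref{thm:sqrt}).
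\item These rates are optimal up to logarithmic factors, even for robots that know the human's policy. None of the axioms can be dropped (Propositions~\ref{prop:lower} and~\ref{prop:axioms}).
\end{enumerate}
\emph{In the worst case over regular, decisive humans, ignorance of the learning rule costs only logarithmic factors.}

The main technical step is a sharp threshold for regular learners, combined with a way of counting suggestions that discounts repetition at every time scale at once. We build on classical ideas. The order we place on reward records is the one that defines regular Boolean functions~\cite{muroga}. One inequality goes back to Moore and Shannon~\cite{moore}, and our stopping rule uses the ladder epochs of Sparre Andersen's fluctuation theory~\cite{feller}.

\section{A Family of Learners}

\subsection{The Assistive Multi-Armed Bandit}

There are $N\ge2$ arms with unknown means $\theta\in[0,1]^N$ and independent Bernoulli rewards. In each of $T\ge 2$ rounds, the human suggests an arm, the robot pulls an arm of its choice, and only the human sees the reward. The robot knows $T$. With $\theta^*=\max_k\theta_k$, the regret $R(T)$ is the expected sum of $\theta^*-\theta_a$ over the arms $a$ pulled.

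The \emph{record} $x_k$ of arm $k$ is the list of its rewards so far, in order. The human draws each suggestion, with fresh randomness, from a distribution $H(\cdot\mid x_1,\dots,x_N,a)$, where $a$ is the last arm pulled. The records determine the round, so $H$ may vary with time.

Our robots act in \emph{sweeps}. A sweep of a set $S$, with $|S|\ge2$, pulls each arm of $S$ once in uniformly random order. The robot then notes the next suggestion. Given the records, that suggestion has distribution
\[
\pi_S=\frac1{|S|}\sum_{a\in S}H(\cdot\mid x_1,\dots,x_N,a).
\]
We only consider $\pi_S$ when the records of the arms in $S$ have equal length. The \emph{lead} of $i$ over $j$ is $L^{ij}=(\pi_S(i)-\pi_S(j))_+$.

\subsection{Regular Learners}

A change to the record $x_k$ \emph{favors} $k$ if, for every $S\ni k$, it raises neither $\pi_S(i)$ for any $i\ne k$, nor $L^{ij}$ for any $i,j\in S$ with $i\ne k$. With two arms, this just says that the probability of $k$ does not fall. The human is \emph{regular} if the following hold.
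\begin{itemize}
\item[(R1)] \textbf{Neutrality.} Relabeling the arms relabels the suggestions in the same way.
\item[(R2)] \textbf{Law of effect.} Turning a failure in $x_k$ into a success favors $k$.
\item[(R3)] \textbf{No primacy.} Exchanging a success in $x_k$ with a later failure in $x_k$ favors $k$.
\end{itemize}

A record $x'$ \emph{dominates} a record $x$ of the same length if every suffix of $x'$ has at least as many successes as the same suffix of $x$. In that case $x'$ can be reached from $x$ by the moves in (R2) and (R3). Move the $r$th most recent success of $x$ to the position of the $r$th most recent success of $x'$, for $r=1,2,\dots$, and then add the missing successes. We call a function \emph{increasing} in an arm if it is nondecreasing under dominance of that arm's record, and define \emph{decreasing} likewise.

Let $\pi_t$ be the distribution of the suggestion after sweep $t$, and let $L_t^{ij}$ be the corresponding lead. When $i$ and $j$ have been in every sweep, put $F_t=\pi_t(i)-\pi_t(j)$. For a regular human, $F_t$ is increasing in $i$, is decreasing in $j$, and changes sign when their records are exchanged.

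\subsection{Responsive and Decisive Learners}

A human who suggests arms uniformly at random is regular, so we need to exclude indifference. Unless stated otherwise, sweeps contain all arms. Fix $\kappa\in(0,1/4]$ and write $\Theta_\kappa=[\kappa,1-\kappa]^N$.
\begin{itemize}
\item The human is \emph{responsive} if, for every $\theta\in(0,1)^N$ with a unique best arm $i$ and every $j\neq i$,
\[
\liminf_{n\to\infty}\frac1n\sum_{t\le n}\E_\theta|\pi_t(i)-\pi_t(j)|>0 .
\]
\item The human is \emph{$\gamma$-decisive} if $\E L_t^{12}\ge\gamma$ for all $t\ge1$ whenever all arms have the same mean $p\in[\kappa,1-\kappa]$.
\item The human is \emph{pairwise $\gamma$-decisive} if $\E L^{ij}\ge\gamma$ for every $S$, all distinct $i,j\in S$ and all fixed records of the other arms. Here $x_i,x_j$ are independent Bernoulli($p$) records of any common length $t\ge1$, with $p\in[\kappa,1-\kappa]$.
\end{itemize}
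None of these conditions asks the human to prefer the better arm. The last two coincide when $N=2$. A regular human who is decisive for every $\kappa$, with $\gamma$ depending on $\kappa$, is responsive: raising all the other means to $\theta^*$ can only lower the expected lead of the best arm.

\subsection{Examples}

\subsubsection{Index rules} Give each arm an index, using one increasing function of its record, which may also depend on the round. Suggest a uniformly random arm of highest index, except that with probability $\epsilon_0<1$ suggest a uniformly random arm. Such a rule is regular. Suppose the index is strictly increasing in the latest reward. Then the indices are not all equal with probability at least $\kappa$, and in that event the leads sum to at least $1-\epsilon_0$. By symmetry the rule is decisive with $\gamma=(1-\epsilon_0)\kappa/N^2$. This covers greedy, $\epsilon$-greedy, UCB, sliding windows of each arm's rewards, and the Gittins index, which is strictly increasing in the number of successes at a fixed count~\cite{bellman}.

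\subsubsection{Win-stay-lose-shift (WSLS)} This rule repeats the last arm after a success and otherwise picks another arm uniformly. If $r_k$ is the latest reward of arm $k$, then $F_t=N(r_i-r_j)/((N-1)|S|)$. The rule is regular and pairwise decisive.

\subsubsection{Thompson sampling} Start from uniform priors, and let $f_k$ and $G_k$ be the posterior density and distribution function. Then $\pi(i)=\int f_i\prod_{k\neq i}G_k$ and
\[
\pi(i)-\pi(j)=\int(f_iG_j-f_jG_i)\prod_{k\ne i,j}G_k .
\]
At equal counts the first factor has constant sign, by the likelihood ratio order. Regularity follows, since successes lower $G_k$. For large $t$, with probability bounded below, arm~$1$ exceeds every other arm by a large multiple of $\sqrt t$ successes. Chebyshev's inequality then gives $\pi_t(1)\ge3/4$. For each of the remaining values of $t$, $\E L_t^{12}$ is positive and continuous in $p$. So the rule is decisive.

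\subsubsection{Softmax rules} A softmax over an increasing index is regular. At a fixed temperature, with an exponentially weighted average of fixed learning rate as the index, the latest reward moves $F_t$ by at least a constant. This rule is therefore pairwise decisive. A fixed-temperature softmax over sample means, or over Gaussian upper credible limits (UCL)~\cite{reverdy}, is responsive but not decisive. We return to it in Section~\ref{sec:softmax}.

\section{Theoretical Results}

Constants $c,C$ may change from line to line and depend only on $\kappa$, unless we say otherwise. We use three standard facts~\cite{blm,grimmett}.
\begin{itemize}
\item \emph{Bounded differences.} A function of $n$ independent variables, each able to change it by at most $b$, has variance at most $nb^2/4$. Each of its tails at distance $y$ from the mean is at most $e^{-2y^2/(nb^2)}$.
\item \emph{Harris's inequality.} Nondecreasing functions of independent bits have nonnegative covariance.
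\item \emph{Russo's formula with the Efron--Stein inequality.} If all bit probabilities rise at unit speed, the probability $\varphi$ of an increasing event satisfies $\varphi'\ge4\varphi(1-\varphi)$.
\end{itemize}
We also use a bound on random walks. Let the steps be differences of independent Bernoulli variables with means in $[\kappa,1-\kappa]$, and let the drift be nonnegative. For integers $y,u\geq1$,
\begin{equation}\label{eq:walk}
P(\text{level $y$ is not reached in $u$ steps})\le Cy/\sqrt u .
\end{equation}
This follows from the reflection principle when the drift is zero, and from coupling otherwise.

\subsection{Hardness of Assisting Regular Learners}

We begin with what no robot can do. Part (a) below is a version, for our setting, of a result of Maran et al.~\cite{maran}.

\begin{prop}\label{prop:lower}
The following hold even if the robot knows $H$.
\begin{enumerate}
\item[(a)] With the greedy human, no robot has regret $O(\log T)$ on every instance with a unique best arm.
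\item[(b)] With any human, the minimax regret over $\Theta_\kappa$ is $\Omega(\sqrt T)$.
\item[(c)] For $N\ge3$, there is a regular, $(\kappa/N^2)$-decisive human with whom the minimax regret over $\Theta_\kappa$ is $\Omega(T^{2/3})$.
\end{enumerate}
\end{prop}
\begin{proof}
(a) Give unpulled arms the value $0$. Suppose the regret on $\theta=(1,0,\dots,0)$ is $O(\log T)$. Then, with probability at least $1/2$, the other arms are pulled at most $n=O(\log T)$ times in total. Consider $\theta'=(\eta/2,\eta,0,\dots,0)$. For a small enough constant $\eta$, with probability $(\eta/2)(1-\eta)^n\ge(\eta/2)T^{-1/2}$, the first reward of arm~$1$ is a success and the first $n$ rewards of arm~$2$ are failures. On this event the suggestions are the same as under $\theta$ until arm~$2$ is pulled for the $(n+1)$th time. The regret on $\theta'$ is therefore $\Omega(\sqrt T)$.

(b) A player who sees the rewards can simulate the human and the robot. The usual $\Omega(\sqrt T)$ lower bound for Bernoulli bandits, whose instances have means in $[1/2,3/4]$, then applies~\cite{auer}.

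(c) Let the human suggest, among the least pulled arms, one with the highest sample mean. This is an index rule. Take $n=\lceil T^{2/3}\rceil$, $\epsilon=c/\sqrt n$ and $\theta^\pm=(\frac12\pm\epsilon,\frac12\mp\epsilon,\frac14,\dots,\frac14)$. If under either instance arm~$3$ is pulled more than $n$ times with probability at least $1/8$, the regret is at least $n/32$.

Otherwise, use Pinsker's inequality to couple the two instances so that the first $n$ rewards of all arms agree with probability at least $7/8$. While arm~$3$ has at most $n$ pulls, the suggestions depend only on those rewards. The two runs thus coincide with probability at least $3/4$. When they do, their regrets sum to at least $2\epsilon T=\Omega(T^{2/3})$.
\end{proof}

\begin{prop}\label{prop:axioms}
Let $N=2$ and let $\gamma$ be small enough in terms of $\kappa$. If any one of (R1), (R2), (R3) and $\gamma$-decisiveness is dropped, every robot has regret $\Omega(T)$ for some remaining human and some $\theta\in\Theta_\kappa$. The same holds for $N=3$ if the condition on leads is dropped from the definition of favoring.
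\end{prop}
\begin{proof}
In each case we give two situations with different best arms whose runs can be coupled to coincide with probability bounded below.

Without (R1), compare WSLS on $(\frac14,\frac12)$ with a human on $(\frac34,\frac12)$ who follows WSLS but treats each success of arm~$1$ as a failure with probability $2/3$. Without (R2), compare the human who picks the highest sample mean on $(\frac34,\frac14)$ with the one who picks the lowest on $(\frac14,\frac34)$, valuing unpulled arms at $1/2$. Without (R3), use the latter two instances and a human who is greedy on the first reward of each arm. Without decisiveness, use the uniform human.

For the last claim, let the human choose uniformly when the counts are unequal. At equal counts, they exclude a random arm of lowest total reward and choose uniformly from the other two. Under both $(\frac34,\frac12,\frac14)$ and $(\frac12,\frac34,\frac14)$, with positive probability arm~$3$ is strictly lowest at every count.
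\end{proof}

\subsection{Regular Learners Have Sharp Thresholds}

A small change in the means outweighs almost any run of luck. To state this, take at most $N$ independent Bernoulli sequences, and let $f_t\in[-1,1]$ be a function of their first $t$ entries. Assume each sequence is either \emph{up}, meaning that every $f_t$ is increasing in it, or \emph{down}, meaning that every $f_t$ is decreasing in it.

Call $\theta'$ an \emph{$\epsilon$-shift} of $\theta$ if $\theta'_k\ge\theta_k+\epsilon$ for up sequences and $\theta'_k\le\theta_k-\epsilon$ for down sequences. Complementing a sequence reverses dominance, so in proofs we take all sequences to be up.

\begin{lem}\label{lem:shift}
Let $\Phi=\Psi(f_{s+1},\dots,f_{s+m})$. Suppose $\Psi$ is nondecreasing in each argument, and altering any $u$ consecutive arguments changes it by at most $\Lambda\sqrt u$. If $\theta$ has entries in $[\kappa,1-\kappa]$ and $\theta'$ is an $\epsilon$-shift of $\theta$, then for $y>0$,
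\[
P_{\theta'}(\Phi\le\E_\theta\Phi-y)\le\exp\Big(-\frac{c\,\epsilon y}{\Lambda\log 2m}\Big).
\]
For the average of the $m$ arguments one may take $\Lambda=2/\sqrt m$.
\end{lem}
\begin{proof}
Reveal the bits in order of time. Under $\theta$, the Doob martingale of $\Phi$ has increments $(\xi-\theta_k)d$. Here $\xi$ is the bit being revealed, from sequence $k$, and $d\ge0$ is the difference between the conditional expectations given $\xi=1$ and $\xi=0$. We first show that $d\le M:=C\Lambda\log2m$.

Let $\xi$ occur at time $t_0$. Couple the two conditional laws, keeping the other sequences identical. Run the two copies of sequence $k$ independently until the copy with $\xi=0$ catches up in total successes, at time $t_0+\tau$, and identically afterwards. That copy is never ahead on any prefix, and from time $t_0+\tau$ on it has the same total. So from then on it \emph{dominates} the copy with $\xi=1$.

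The copy with $\xi=1$ can therefore have a larger $f_t$ only for $t_0\le t<t_0+\tau$. By \eqref{eq:walk},
\begin{align*}
d&\le\Lambda\,\E\sqrt{\min(\tau,m)}\\
&=\Lambda\sum_{u=0}^{m-1}(\sqrt{u+1}-\sqrt u)\,P(\tau>u)\le M .
\end{align*}

Now put $\rho=8\epsilon/M$. Under $\theta'$, Hoeffding's lemma gives
\[
\E_{\theta'}\big[e^{-\rho(\xi-\theta_k)d}\mid\text{past}\big]\le e^{-\rho\epsilon d+\rho^2d^2/8}\le1 .
\]
Hence $\E_{\theta'}e^{-\rho(\Phi-\E_\theta\Phi)}\le1$, and Markov's inequality finishes the proof.
\end{proof}

For a fixed shift, averages satisfy a stronger, exponential bound. Its proof combines the blowing-up argument with the interval covering used for the Hardy--Littlewood maximal inequality.

\begin{lem}\label{lem:exp}
Given $\epsilon,\eta>0$ and $N$, there is $c>0$, depending only on these, such that for all large $n$, all $\theta$ and all $\epsilon$-shifts $\theta'$,
\[
P_{\theta'}\big(\avg_{t\le n}f_t\le\avg_{t\le n}\E_\theta f_t-\eta\big)\le e^{-cn}.
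\]
\end{lem}
\begin{proof}
Rescale so that $f_t\in[0,1]$. By monotonicity we may take $\theta'_k=\theta_k+\epsilon$. Couple the reward tables as $X'=X+D$, where $X\sim\theta$, $X'\sim\theta'$, and the entries of $D$ are i.i.d.\ Bernoulli($\epsilon$).

The set $\mathcal Z$ of tables on which $\avg f_t>\avg\E_\theta f_t-\eta/2$ has $P_\theta(\mathcal Z)\ge\eta/2$. Fix a small $\rho>0$. By bounded differences for the Hamming distance to $\mathcal Z$, except with exponentially small probability $X$ disagrees with some $z\in\mathcal Z$ in at most $\rho n$ entries.

Suppose the event in the lemma also occurs. Then $f_t(X')<f_t(z)$ at more than $\eta n/2$ times. At each such $t$, some sequence has an interval ending at $t$ on which $X'$ has fewer successes than $z$. For one of the sequences, these intervals cover more than $\eta n/(2N)$ times. A minimal subcover splits into two disjoint families, so some disjoint family covers at least $\eta n/(4N)$ times.

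On each interval of this family, the sum of $D$ is less than the number of disagreements between $X$ and $z$. So there are at most $\rho n$ intervals, and $D$ sums to at most $\rho n$ on their union.

There are $e^{O(\rho\log(1/\rho))n}$ unions of at most $\rho n$ intervals. If $\rho\le\epsilon\eta/(8N)$, the Chernoff bound shows that a given union of the required size has so small a sum with probability at most $e^{-\epsilon\eta n/(32N)}$. Take $\rho$ small and apply a union bound.
\end{proof}

\subsection{Nearly Logarithmic Regret}

On a fixed instance, a very simple robot suffices.

\begin{thm}\label{thm:log}
Let $n(T)<T/N$ satisfy $n(T)/\log T\to\infty$. The robot performs $n(T)$ sweeps and then always pulls the arm suggested most often after those sweeps. For every regular, responsive human and every $\theta\in[0,1]^N$ with a unique best arm,
\[
R(T)\le n(T)\sum_k(\theta^*-\theta_k)+o(1).
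\]
\end{thm}
\begin{proof}
We first record an inequality of Moore--Shannon type. Fix the rewards of all arms other than $i$ and $j$, and let these two have means $p+\Delta/2$ and $p-\Delta/2$, with $\Delta>0$. Then
\begin{equation}\label{eq:ms}
\E L_t^{ji}\le e^{-\Delta}\,\E L_t^{ij}.
\end{equation}
To see this, fix $u\ge0$ and let $\varphi(z)$ be the probability that $F_t>u$ at means $(p+z,p-z)$. By neutrality, $\varphi(0)\le1/2$, and the probability that $F_t<-u$ is $\varphi(-z)$. For $z\le0$ we have $\varphi'\ge4\varphi(1-\varphi)\ge2\varphi$. Thus $\varphi(-\Delta/2)\le e^{-\Delta}\varphi(0)\le e^{-\Delta}\varphi(\Delta/2)$. Integrating over $u$ gives \eqref{eq:ms}.

Now let $i$ be the best arm, let $j\ne i$, and let $3\epsilon$ be the gap between the two highest means. Obtain $\theta^\circ$ by lowering $\theta_i$ by $\epsilon$ and raising all other means by $\epsilon$. Let $g_t$ be the expectation of $L_t^{ij}$ under $\theta^\circ$, given the rewards of the arms other than $i,j$. It is decreasing in each of those arms.

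By responsiveness at $\theta^\circ$ and \eqref{eq:ms}, there is $\eta>0$ with $\avg_{t\le n}\E_{\theta^\circ}g_t\ge\eta$ for all large $n$. By Lemma~\ref{lem:exp}, under $\theta$ we have $\avg g_t\ge\eta/2$ except with exponentially small probability.

Condition on such rewards for the other arms. By \eqref{eq:ms}, the conditional mean of $\avg F_t$ under $\theta^\circ$ is at least $\eta'=(1-e^{-\epsilon})\eta/2$. Applying Lemma~\ref{lem:exp} to arms $i$ and $j$ gives $\avg F_t\ge\eta'/2$ under $\theta$, again with exponentially small failure probability. Given all rewards, the suggestions are independent. So $i$ is suggested more often than $j$, except with probability $e^{-\Omega(n)}$. The last phase therefore costs at most $TNe^{-\Omega(n(T))}=o(1)$.
\end{proof}

\subsection{Comparing Two Arms}

For small gaps we need to count more carefully. A human with a long memory can repeat one accidental opinion many times. We therefore cap the weight of $u$ consecutive suggestions at roughly $\sqrt u$, for all $u$ at once.

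Fix arms $i,j$. The \emph{vote} $v_t$ after sweep $t$ is $+1$ if $i$ is suggested, $-1$ if $j$ is suggested, and a fair random sign otherwise. We use opposite votes for the pair $j,i$. Given the rewards, the votes are independent with means $F_t$.

Take a tolerance $\alpha\in(0,1)$ and a confidence parameter $\lambda\ge\max\{2,\log(1/\alpha)\}$. Choose large constants $C_1,C_2,C_3$, in that order, and set
\[
\beta=C_1\lambda^2,\qquad \Gamma=C_3\lambda^9/\alpha^2 .
\]
Let $J$ be the least power of two that is at least $C_2\beta^2\lambda/\alpha^2$.

A \emph{window} is a run of $m$ consecutive sweeps of one set, where $m$ is a power of two with $J\le m\le e^\lambda$. Split it into $J$ blocks $I_1,\dots,I_J$ of length $B=m/J$, and halve each block repeatedly. Put $V(\{t\})=v_t$. For an interval $I$ with halves $I',I''$, put
\[
V(I)=\clip_{\beta\sqrt{|I|}}\big(V(I')+V(I'')\big),
\]
where $\clip_b$ projects onto $[-b,b]$. The \emph{score} of the window is
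\[
Z^{ij}=\avg_t v_t+\frac{4\beta}{J\sqrt B}\sum_{r=1}^JV(I_r).
\]
It is an odd, nondecreasing function of the votes, so $Z^{ji}=-Z^{ij}$.

Each $V(I)$ is $1$-Lipschitz in the value of any of its subintervals in the recursion. A run of $u$ sweeps is a union of such subintervals, with at most two of each length. Altering the votes in the run thus changes $V(I)$ by at most
\begin{equation}\label{eq:holder}
4\beta\sum_{2^k\le u}2^{k/2}\le14\beta\sqrt u .
\end{equation}

For the rest of this section, the sets swept are fixed in advance and all contain $i$ and $j$. We condition on the rewards of the other arms. Write $\E_p$ for expectation when $\theta_i=\theta_j=p$, and $\bar V(I)$ for the expectation of $V(I)$ given the rewards. The next lemma says that clipping preserves the part of the human's variability that comes from the rewards.

\begin{lem}\label{lem:var}
For a regular human and each block $I$,
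\[
\E_p\bar V(I)^2/B\ge\tfrac12\avg_{t\in I}\E_pF_t^2-\alpha/100 .
\]
\end{lem}
\begin{proof}
For every interval $I$ in the recursion, let $q(I)=\min\{1,\E_p\bar V(I)^2/|I|\}$. We will show that
\begin{equation}\label{eq:rec}
q(I)\ge\Big(1-\frac2{\sqrt\beta}\Big)\frac{q(I')+q(I'')}2-2\beta e^{-\beta^2/8}.
\end{equation}
Since $q(\{t\})=\E_pF_t^2$ and there are at most $2\lambda$ levels, the lemma follows when $C_1$ is large.

\emph{Step 1: clipping the conditional means.} Put $u=\bar V(I')/\sqrt{|I'|}$ and $w=\bar V(I'')/\sqrt{|I''|}$. Both lie in $[-\beta,\beta]$, are increasing in $i$ and are decreasing in $j$. By neutrality, $(u,w)$ has the same law as $(-u,-w)$. Let $Y=\clip_{\sqrt2\beta}(u+w)$ and $\sigma^2=\E u^2+\E w^2$.

If $uw<0$, no clipping occurs and $Y^2=u^2+w^2+2uw$. If $uw\ge0$, then
\[
Y^2\ge u^2+w^2+2uw\,\mathbf 1\{|u+w|\le\sqrt2\beta\},
\]
because $u^2+w^2\le2\beta^2$. Harris's inequality and symmetry bound both $\E[u_+w_-]$ and $\E[u_-w_+]$ by $\E u_+\E w_+$. Hence
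\begin{align}
\E Y^2\ge{}&\sigma^2-4\,\E u_+\E w_+\notag\\
&+4\,\E\big[u_+w_+\mathbf 1\{u+w\le\sqrt2\beta\}\big].\label{eq:Y}
\end{align}
Since $4\,\E u_+\E w_+=\E|u|\,\E|w|\le\sigma^2/2$, we always have $\E Y^2\ge\sigma^2/2$.

For a sharper bound, let $h=\sqrt\beta$, $\tilde u=\min(u_+,h)$ and $\tilde w=\min(w_+,h)$. By Harris's inequality, the last term of \eqref{eq:Y} is at least
\[
4\,\E\tilde u\,\E\tilde w-2h^2P(|u+w|>\sqrt2\beta)\ge4\,\E\tilde u\,\E\tilde w-\E Y^2/\beta .
\]
The inequality $(z-h)_+\le z^2/(4h)$ gives $\E u_+-\E\tilde u\le\E u^2/(8h)$, and likewise for $w$. As $\E u_+,\E w_+\le\sigma/2$, it follows that $\E u_+\E w_+-\E\tilde u\,\E\tilde w\le\sigma^3/(16h)$. Therefore
\[
(1+1/\beta)\,\E Y^2\ge\sigma^2-\sigma^3/(4\sqrt\beta).
\]
Use this bound when $\sigma^2\le4$, and $\E Y^2\ge\sigma^2/2$ otherwise. In both cases,
\begin{equation}\label{eq:step1}
\min\{1,\E Y^2/2\}\ge\Big(1-\frac1{\sqrt\beta}\Big)\frac{q(I')+q(I'')}2 .
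\end{equation}

\emph{Step 2: the noise in the votes.} Let $U=(V(I')+V(I''))/\sqrt{|I|}$, and let $\bar U$ be its mean given the rewards. Then $\clip_\beta\bar U=Y/\sqrt2$. Given the rewards, bounded differences shows that $U$ has variance at most $1$ and that $P(|U-\bar U|>y)\le2e^{-y^2/2}$.

If $|\bar U|\ge\beta/2$, then $\bar V(I)/\sqrt{|I|}$ differs from $\clip_\beta\bar U$ by at most $1\le(2/\beta)|\clip_\beta\bar U|$. Otherwise it differs by at most the conditional mean of $(|U-\bar U|-\beta/2)_+$, which is at most $e^{-\beta^2/8}$. In either case,
\[
\bar V(I)^2/|I|\ge(1-4/\beta)\,Y^2/2-2\beta e^{-\beta^2/8}.
\]
Together with \eqref{eq:step1}, this proves \eqref{eq:rec}.
\end{proof}

We can now state the property on which both of our algorithms rest. It requires no decisiveness.

\begin{prop}\label{prop:score}
Let the human be regular. Suppose $p\in[\kappa,1-\kappa]$, $\theta_i\ge p+\epsilon$ and $\theta_j\le p-\epsilon$. For a window of length $m\ge\Gamma^2/\epsilon^2$, put
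\[
s=\avg_t\E_pF_t^2,\qquad \ell=\avg_tL_t^{ij}.
\]
Then, with probability at least $1-e^{-\lambda}$,
\[
Z^{ij}\ge\max\{s,\ell^2/2\}-\alpha .
\]
\end{prop}
\begin{proof}
We use $2J+5$ events, each of which fails with probability at most $e^{-10\lambda}$. Since $J\le m\le e^\lambda$, this suffices.

For a block $I$, both $\bar V(I)$ and $\bar V(I)_+$ are nondecreasing functions of $(F_t)_{t\in I}$. By \eqref{eq:holder}, Lemma~\ref{lem:shift} applies to them with $\Lambda=14\beta$. Take $y=\alpha\sqrt B/(80\beta)$. For large $C_3$, the exponent in that lemma is at least $10\lambda$, because $\sqrt B\ge\Gamma/(\epsilon\sqrt J)$.

We obtain $\bar V(I)\ge\E_p\bar V(I)-y=-y$ and $\bar V(I)_+\ge\E_p\bar V(I)_+-y$. Together these give $\bar V(I)\ge\E_p\bar V(I)_+-2y$. By symmetry and the bound $|\bar V(I)|\le\beta\sqrt B$,
\[
\E_p\bar V(I)_+\ge\E_p\bar V(I)^2/(2\beta\sqrt B).
\]
Lemma~\ref{lem:var} now yields
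\[
\frac{4\beta}{J\sqrt B}\sum_r\bar V(I_r)\ge s-\frac\alpha{50}-\frac\alpha{10}.
\]
By bounded differences and the choice of $J$, replacing $\bar V$ by $V$ loses at most a further $\alpha/10$.

Next apply Lemma~\ref{lem:shift} to the averages of $F_t$ and of $-(F_t)_-$. Since $\E_pF_t=0$ and $\avg\E_p(F_t)_-\le\sqrt s/2$, we get
\[
\avg F_t\ge-\alpha/10,\qquad \avg(F_t)_-\le\sqrt s/2+\alpha/10 .
\]
Thus $\avg F_t\ge(\ell-\sqrt s/2)_+-\alpha/10$. Replacing $F_t$ by $v_t$ loses at most another $\alpha/10$. Altogether,
\[
Z^{ij}\ge s+(\ell-\sqrt s/2)_+-\alpha .
\]
If $\sqrt s\ge\ell$, the first term is at least $\ell^2$. Otherwise the second is at least $\ell/2\ge\ell^2/2$.
\end{proof}

In words, the score almost never points far in the wrong direction. It points clearly in the right direction whenever the human has opinions about the pair, whatever the length of their memory.

\section{Algorithms for Assisting Regular Learners}

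The robots in this section know $\kappa$ and $\gamma$, and nothing else about the human. They use scores with $\alpha=\gamma^2/100$.

\subsection{Any Number of Arms}

The first robot performs $2m$ sweeps and computes all scores on the last $m$. It draws an arrow $i\to j$ whenever $Z^{ij}>\alpha$. It then selects any arm in a strongly connected component that no arrow enters, and pulls that arm from then on.

\begin{thm}\label{thm:many}
Let $\epsilon,\delta\in(0,1/2)$. There is a choice of
\[
m=O\big(\gamma^{-8}\epsilon^{-2}\log^{18}(N/(\gamma\epsilon\delta))\big)
\]
with the following property. For every regular, $\gamma$-decisive human and every $\theta\in\Theta_\kappa$, the selected arm has mean at least $\theta^*-2N\epsilon$ with probability at least $1-\delta$. Consequently, one robot policy achieves $R(T)=\tilde O(N\gamma^{-8/3}T^{2/3})$ for all such humans and instances.
\end{thm}
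\begin{proof}
Take $\lambda=C\log(N/(\gamma\epsilon\delta))$, and let $m$ be the least power of two that is at least $\Gamma^2/\epsilon^2$. For large $C$ we have $m\le e^\lambda$. We use at most $2N^2$ events, each failing with probability at most $e^{-\lambda}$.

Sort the means in decreasing order and find the first consecutive gap of size at least $2\epsilon$. If there is none, every arm is good enough. Otherwise let $G$ be the set of arms above the gap, and let $p$ be its midpoint. Every arm in $G$ is within $2N\epsilon$ of the best. By Proposition~\ref{prop:score}, no arrow enters $G$ from outside.

We claim that every $j\notin G$ receives an arrow from $G$. The difficulty is that arms in $G$ may take turns being the human's favorite, so we pool them. Let $O$ be the set of arms outside $G\cup\{j\}$, and put
\[
Q_t=\big(\avg_{i\in G}\pi_t(i)-\pi_t(j)\big)_+ .
\]
A change that favors an arm of $G$ lowers the probability of every arm outside $G$, at least weakly. So $Q_t$ is increasing in each arm of $G$. Similarly, it is decreasing in $j$.

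Let $\E'$ denote expectation given the rewards of $O$, when all arms of $G\cup\{j\}$ have mean $p$. Put $g_t=\E'L_t^{ij}$, which is the same for all $i\in G$. Let $\bar\pi_t$ be the average of $\pi_t$ over $G\cup\{j\}$. Exchangeability and the triangle inequality give
\begin{align*}
\E'Q_t&\ge\tfrac12\E'|\bar\pi_t-\pi_t(j)|\\
&\ge\tfrac14\E'|\pi_t(i)-\pi_t(j)|=g_t/2 .
\end{align*}

By the condition on leads, $g_t$ is decreasing in each arm of $O$. By decisiveness, its mean is at least $\gamma$ when those arms also have mean $p$. Their true means are at most $p-\epsilon$, so Lemma~\ref{lem:shift} gives $\avg g_t\ge7\gamma/8$. Conditioning on the rewards of $O$ and applying the lemma again gives $\avg Q_t\ge7\gamma/16-\gamma/8\ge\gamma/4$.

Since $Q_t\le\avg_{i\in G}L_t^{ij}$, some $i\in G$ has $\avg_tL_t^{ij}\ge\gamma/4$. Proposition~\ref{prop:score}, applied to all pairs across the gap, gives $Z^{ij}\ge\gamma^2/32-\alpha>\alpha$. This proves the claim.

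Suppose a component that no arrow enters contained some $j\notin G$. By the claim it would also contain an arm of $G$, and hence a path from $j$ into $G$. No such path exists, so the selected arm lies in $G$.

The regret is at most $2Nm+2N\epsilon T+\delta T$. Take $\epsilon=\gamma^{-8/3}T^{-1/3}$ and $\delta=1/(3T)$. If $\epsilon\ge1/2$ or the sweeps do not fit in the horizon, the stated bound is trivial.
\end{proof}

\subsection{Square-Root Regret}

To do better, the robot must stop early when the gap is large. It cannot measure the gap, because a greedy human may be unanimous for a long time about two nearly identical arms. We show that no regular human stays unanimously wrong with much greater probability than a random walk stays on one side of zero.

Divide the sweeps into \emph{epochs} $\{1\}$ and $(n/2,n]$ for $n=2,4,8,\dots$. A window is \emph{admissible} if it lies within one epoch. Let $T'$ be the least power of four that is at least $T$, and take $\lambda=CN\log T$. We may assume $\gamma\ge1/T$, since otherwise the bound below is trivial.

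\begin{algorithm}
\caption{Elimination by Unanimous Windows}\label{alg:elim}
\begin{algorithmic}
\State $S\gets\{1,\dots,N\}$
\For{$n=1,2,\dots$, as long as $|S|>1$}
 \State sweep $S$ and record the votes
 \State $m\gets n^2/T'$
 \If{$n$ is a power of two and $m\ge J$}
  \While{some $i\in S$ defeats some $j\in S$}
   \State remove $j$ from $S$
  \EndWhile
 \EndIf
\EndFor
\State pull the remaining arm until the horizon
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg:elim}, arm $i$ \emph{defeats} arm $j$ at sweep $n$ if both of the following hold:
\begin{enumerate}
\item[(i)] $Z^{ij}>0$ on every admissible window of length $m$ so far;
\item[(ii)] $Z^{ij}>\alpha$ on the window $(n/2,n]$.
\end{enumerate}
At most $T/2$ sweeps fit in the horizon, so $m\le n/2$. For the analysis, we let the procedure run past round $T$ if needed to complete these sweeps.

\begin{lem}\label{lem:persist}
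Let the human be regular, $\theta\in\Theta_\kappa$ and $\theta_i\ge\theta_j$. The probability that $j$ defeats $i$ at sweep $n$ is at most $C\sqrt{m/n}\,\log T$.
\end{lem}
\begin{proof}
Let $D_t$ be the number of successes in the first $t$ rewards of arm $i$, minus the same number for arm $j$. Call $t$ a \emph{ladder time} if $D_t=\max_{0\le u\le t}D_u$. At a ladder time, the record of $i$ dominates that of $j$. Let $\tau_0=0$, and let $\tau_{r+1}$ be the first ladder time that is at least $\tau_r+m$. The increments of this sequence are i.i.d.

At time $m$, the walk is below its running maximum by at most $2\sqrt m$ in expectation, by time reversal and Doob's inequality. So \eqref{eq:walk} gives $P(\tau_1>m+u)\le C\sqrt{m/u}$, and hence $\E\min(\tau_1,n)\le C\sqrt{mn}$. With $k=\lceil3\log_2T\rceil+2$, Markov's inequality gives
\[
P(\tau_k>n)\le Ck\sqrt{m/n}.
\]

If $\tau_k\le n$, the intervals $(\tau_r,\tau_r+m]$ for $r<k$ are disjoint and lie in the first $n$ sweeps. At most $1+\log_2T$ of them cross an epoch boundary. At least $\lceil2\log_2T\rceil$ are therefore admissible windows.

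Consider an admissible window starting after $\tau_r$, with $i$ and $j$ still in $S$. Condition on the past, which determines the set swept in the window, and on the rewards of the other arms. Replace the first $\tau_r$ rewards of $i$ by those of $j$, and lower the mean of its later rewards to $\theta_j$. By dominance, this can only lower each $F_t$ in the window, and so it lowers $Z^{ij}$ stochastically. After the change, $Z^{ij}$ is symmetric about zero by neutrality. Thus originally $Z^{ij}\ge0$ with conditional probability at least $1/2$.

For $j$ to defeat $i$, every one of these windows must have $Z^{ij}<0$. The probability that the first $\lceil2\log_2T\rceil$ of them do is at most $T^{-2}\le\sqrt{m/n}$.
\end{proof}

\begin{thm}\label{thm:sqrt}
For every regular, pairwise $\gamma$-decisive human and every $\theta\in\Theta_\kappa$, Algorithm~\ref{alg:elim} satisfies
\[
R(T)\le C\gamma^{-4}(N\log T)^{11}\sqrt T .
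\]
In particular, for $N=2$ this holds for every regular, $\gamma$-decisive human.
\end{thm}
\begin{proof}
Let $\mathcal E$ be the following event. On every admissible window, of any length $m'$, all $i,j\in S$ with $\theta_i-\theta_j\ge2\Gamma/\sqrt{m'}$ have $Z^{ij}>\alpha$.

First fix a schedule that specifies the epoch, if any, after which each arm is removed. Pairwise decisiveness gives $\E_pF_t^2\ge(\E_p|F_t|)^2\ge4\gamma^2$. So Proposition~\ref{prop:score}, with $p$ the midpoint of the two means, shows that each requirement fails with probability at most $e^{-\lambda}$. Run all schedules on the same rewards and random seeds. The actual run coincides with one of them. A union bound over at most $(2+\log_2T)^N$ schedules, $T^2$ windows and $N^2$ pairs gives $P(\mathcal E^c)\le1/T$.

We split the regret of each pull into two parts: the gap between the pulled arm and the best arm in $S$, and the gap between the best arm in $S$ and $\theta^*$.

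Before the first test there are at most $2\sqrt{JT'}\le2\Gamma\sqrt{T'}$ sweeps. On $\mathcal E$, any two arms that survive the test at sweep $n$ have means within $2\Gamma/\sqrt m=2\Gamma\sqrt{T'}/n$ of each other. The next epoch has at most $Nn$ pulls. Summing over epochs, the first part totals $O(N\Gamma\sqrt T\log T)$.

The best mean in $S$ falls only when some $j$ defeats a better arm $i$, and it then falls by at most $\theta_i-\theta_j$. On $\mathcal E$, condition (ii) allows this at sweep $n$ only if $\theta_i-\theta_j\le3\Gamma/\sqrt n$. By Lemma~\ref{lem:persist}, its probability is at most $C\sqrt{n/T'}\log T$. Each pair and each test thus contributes at most
\[
T\cdot\frac{3\Gamma}{\sqrt n}\cdot C\sqrt{\frac n{T'}}\,\log T\le C\Gamma\sqrt T\log T
\]
to the expectation of the second part on $\mathcal E$. In total, $R(T)\le CN^2\Gamma\sqrt T\log^2T$. Finally, $\Gamma\le C\gamma^{-4}(N\log T)^9$.
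\end{proof}

Combining Theorems~\ref{thm:many} and~\ref{thm:sqrt} with Proposition~\ref{prop:lower} determines the worst-case value of a human model.

\begin{cor}
Fix $N$, $\kappa$ and $0<\gamma\le\kappa/N^2$. Let $H$ range over regular, $\gamma$-decisive humans, $\theta$ over $\Theta_\kappa$, and $A$ over robot policies. Then both
\[
\inf_A\,\sup_H\,\sup_\theta R(T)\quad\text{and}\quad\sup_H\,\inf_A\,\sup_\theta R(T)
\]
are $\tilde\Theta(\sqrt T)$ if $N=2$, and $\tilde\Theta(T^{2/3})$ if $N\ge3$.
\end{cor}

\subsection{Learners Whose Opinions Fade}\label{sec:softmax}

A fixed-temperature softmax over sample means becomes indifferent among identical arms. So does Gaussian UCL with a fixed temperature and independent, identical priors. However, after each sweep of all arms both satisfy, for some $\gamma\in(0,1]$,
\begin{equation}\label{eq:sens}
L_t^{ij}\ge\gamma\,(\hat\theta_{i,t}-\hat\theta_{j,t})_+\quad\text{for all }i,j,
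\end{equation}
where $\hat\theta_{k,t}$ is the sample mean. The same algorithms handle these humans.

\begin{prop}
Theorem~\ref{thm:many}, and Theorem~\ref{thm:sqrt} for $N=2$, hold for regular humans satisfying \eqref{eq:sens} in place of decisiveness, with the bounds multiplied by $O(\gamma^{-2})$.
\end{prop}
\begin{proof}
Decisiveness was used only to show that $Z^{ij}>\alpha$ for suitable pairs with $\theta_i-\theta_j\ge2\epsilon$. Replace $\Gamma$ by $2\Gamma/\gamma$ in both proofs. Every window of length $m$ that we use starts after sweep $m$. By Hoeffding's inequality and \eqref{eq:sens}, $F_t\ge\gamma\epsilon$ throughout the window, except with probability at most $me^{-m\epsilon^2/2}\le e^{-\lambda}$.

On this event the votes stochastically dominate i.i.d.\ signs of mean $\gamma\epsilon$. Those signs have the law of the votes of a two-armed WSLS human at means $(1\pm\gamma\epsilon)/2$. For that human, $s=1/2$ at $p=1/2$. Proposition~\ref{prop:score} and the monotonicity of the score give $Z^{ij}\ge1/2-\alpha>\alpha$, with total failure probability at most $2e^{-\lambda}$.
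\end{proof}

\section{Discussion}

\subsection{Summary}
We asked which learners can share a robot. For Bernoulli rewards and a known horizon, one answer is the regular learners who are not indifferent. Under the corresponding non-indifference conditions, robots with no model of the learning rule achieve nearly logarithmic regret on fixed instances and the optimal worst-case rates up to logarithms. Two consequences of the no-primacy axiom drive the results. The effect of any reward is cancelled once later rewards make up for it, which gives the sharp threshold. And whenever the better arm's cumulative advantage reaches a new high, the human cannot prefer the worse arm, which tells the robot when it can stop.

\subsection{Limitations and Future Work}

\subsubsection{Worst-case guarantees} A model can still help with a particular person. With three or more arms, Thompson sampling on its own has a better worst-case rate than Theorem~\ref{thm:many} guarantees. We do not know whether one robot can achieve $\tilde O(\sqrt T)$ for a natural class that contains both Thompson sampling and all pairwise decisive learners. Our logarithmic factors and powers of $\gamma$ are also far too large for short interactions.

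\subsubsection{Richer settings} Our robots use the horizon and rely on keeping the counts of the compared arms equal. We have not treated stateful environments or non-binary rewards. The model also excludes humans whose choices depend on the full interleaving of past pulls or on their own past suggestions. Whether people are approximately regular in a given task is an empirical question, and we report no experiments.

\subsection{Closing Remarks}
Estimating a person's learning rule is difficult, and a wrong estimate can make assistance harmful. In the setting studied here, the robot can do without one and rely on a few testable properties of how people respond to experience.

\end{document}
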